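\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\Astep}{\mathcal{A}_{\sf Step}}
\newcommand{\Ares}{\mathcal{A}_{\sf Rescale}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

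\title{Private Stochastic Convex Optimization with Optimal Rates\\ for Arbitrarily Steep Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal excess loss in differentially private stochastic convex optimization is proportional to $ML$, the radius of the parameter set times the Lipschitz constant. In classification and constraint satisfaction this product is an inverse margin and can be enormous, although no example costs more than one mistake. The exponential mechanism, applied to the loss clipped at $1$, depends only logarithmically on $ML$. However, the clipped loss is not convex, and the mechanism takes exponential time.

We obtain the same rate against the best unclipped loss in polynomial time, for all nonnegative convex losses. Our $(\eps,\delta)$-private algorithm finds a parameter whose clipped population loss exceeds the optimal population loss by $\widetilde O(\sqrt{d/n}+d/(\eps n))$. This rate is optimal when $ML\ge\sqrt d$. Both the error and the running time are polylogarithmic in $ML$, and no smoothness, rank or distributional assumption is made. In particular, a system of arbitrary convex constraints with margin $\gamma$ can be solved privately in polynomial time while violating only $(d/\eps)\,\mathrm{polylog}(n/(\gamma\delta))$ of them. The algorithm learns a rescaling of the parameter space and never reveals it. We prove that this rescaling is stable using the variance inequality behind the Gaussian B-theorem.
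\end{abstract}

\section{Introduction}

In \emph{stochastic convex optimization} (SCO) we receive independent samples $z_1,\dots,z_n$ from a distribution $\D$ and seek a point of a convex set $\W\subset\re^d$ with small population loss $\cL(w)=\E_{z\sim\D}\,\ell(w,z)$. Suppose that the losses are $L$-Lipschitz and that $\W$ has radius $M$. Bassily, Feldman, Talwar and Thakurta \cite{BFTT19} proved that the best excess loss achievable with differential privacy \cite{DMNS06} is\footnote{In the introduction we omit factors polylogarithmic in $n$, $1/\delta$ and $ML/B$.}
\begin{equation}\label{eq:bftt}
ML\cdot\Big(\frac1{\sqrt n}+\frac{\sqrt d}{\eps n}\Big).
\end{equation}

The factor $ML$ measures how much a single loss can vary over $\W$. It often has little to do with how much a single example matters. A hinge loss for margin $\gamma$ has $ML=1/\gamma$, but its purpose is to bound a classification error that is at most $1$. The same holds for a penalty that enforces a private constraint. In these cases \eqref{eq:bftt} says nothing once $\gamma<1/\sqrt n$. What the application needs is a point whose \emph{clipped} loss $\min\{\ell,B\}$, here with $B=1$, is on average not much larger than $\cL^*=\min_{w\in\W}\cL(w)$.

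Without privacy this is easy: minimize the empirical loss and apply uniform convergence to the clipped loss. A private algorithm cannot do so, because one steep loss can dictate the minimizer. It can instead run the exponential mechanism \cite{MT07} on the clipped loss over a net of $\W$, which gives excess
\begin{equation}\label{eq:target}
B\cdot\Big(\sqrt{\frac dn}+\frac{d}{\eps n}\Big).
\end{equation}
This is \eqref{eq:bftt} with $B\sqrt d$ in place of $ML$, and it cannot be improved when $ML\ge B\sqrt d$ (Appendix~\ref{app:lower}). The running time is exponential in $d$. The efficient versions of the mechanism \cite{BST14,GLL22} need a convex score, so they use the unclipped loss and pay for $ML$.

In optimization, logarithmic dependence on $ML$ comes from repeatedly rescaling the space, as in the ellipsoid method. Private solvers for linear constraints follow this route \cite{KMMST25,ENNV25,CZ26}. Here a different obstacle appears. A rescaling is a $d\times d$ matrix, and privately publishing even a constant-factor approximation to a covariance matrix takes about $d^{3/2}$ samples \cite{KMS22,Nar23}. The rate \eqref{eq:target} allows only about $d$.

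\subsection{Our contribution}

We attain \eqref{eq:target} in polynomial time for every nonnegative convex loss. Theorems~\ref{thm:priv} and~\ref{thm:main} give an $(\eps,\delta)$-private algorithm, running in time $\mathrm{poly}(n,d,\log(ML/B),\log(1/\delta))$, whose output $\widehat w$ satisfies
\[
\E\sum_{j=1}^n\min\{\ell(\widehat w,z_j),B\}\ \le\ \min_{w\in\W}\sum_{j=1}^n\ell(w,z_j)+\widetilde O\Big(\frac{Bd}{\eps}\Big)
\]
on every dataset. The population bound \eqref{eq:target} follows, and it improves to $\widetilde O(Bd/(\eps n))$ when $\cL^*=0$. Thus an efficient private algorithm matches the non-private rate once $n\ge d/\eps^2$, however steep the losses are. Clipping on the left is necessary, since \eqref{eq:bftt} is tight for the unclipped loss.

The losses are accessed only through an oracle and need not be functions of a linear prediction. For example, each individual may hold a linear matrix inequality, or a polytope with exponentially many facets. If these constraints have a common solution with margin $\gamma$, we satisfy all but $\widetilde O(d/\eps)$ of them (Corollary~\ref{cor:feas}).

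The algorithm maintains a public point $\bar w_t$ and a hidden covariance $\Sigma_t$. It releases only polylogarithmically many Gaussian vectors. The analysis has three parts.
\begin{enumerate}
\item A chain of noisy proximal steps finds a point where the gradient of a smoothed objective is dominated by a small centered Gaussian. This acts as objective perturbation in a norm that is itself private. Each step anticipates the noise of the later steps, which makes the gradients a martingale.
\item At that point, $\Sigma_t$ shrinks in the directions where the smoothed objective is curved. We show that this update is almost non-expansive in the Riemannian metric on covariances. Neighboring datasets therefore keep nearly the same hidden norm.
\item Two comparisons in the convex order give accuracy. The first shows that $\Sigma_t$ shrinks fast enough for the steep losses to become Lipschitz in the hidden norm. The second shows that it shrinks slowly enough for the perturbation to remain harmless.
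\end{enumerate}

We have not optimized the logarithmic factor, whose exponent is $14$, or the degree of the running time. The result concerns approximate differential privacy only.

\paragraph{Related work:}
Work following \cite{BFTT19} reduced the gradient complexity \cite{FKT20} and treated other geometries \cite{AFKT21}. Results for heavy tails replace $L$ by a moment of the gradient norm \cite{ALT24,Low26}, and remain linear in that moment and in $M$.

For linear constraints, Kaplan et al.\ \cite{KMMST25} gave an efficient private solver that violates $\mathrm{poly}(d)$ constraints, and asked to close the gap to the linear lower bound. Ene et al.\ \cite{ENNV25} obtained $\widetilde O(d^2\sqrt{\log(1/\gamma)}/\eps)$. Chu and Zhang \cite{CZ26} reach exponent $3/2$ in the dimension for symmetric cone programs with private linear rows, and \cite{RP26} obtains $\widetilde O(d^2/\eps)$ for general linear programs with bounded integer coefficients. The bounds of \cite{ENNV25,RP26} are better than ours for linear programs with exponentially small margin.

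Several of our tools have precedents. Noise shaped by an unreleased covariance appears in private mean estimation \cite{BGSUZ21,BHS23}. Proximal steps of geometrically decreasing size come from the localization method of \cite{FKT20}, and objective perturbation is due to \cite{CMS11}. Stability through non-expansive updates is the argument of \cite{HRS16} used in \cite{BFTT19}. Here we apply it to covariances, with the needed convexity supplied by \cite{CFM04}. Our rescaling is related to Bobkov's Gaussian position of a convex body \cite{Bob11}, and the two Gaussian comparisons are in the spirit of the $MM^*$ estimates of \cite{Pis89,BK25}.

\section{Preliminaries}

\paragraph{Notation:}
The set $\W$ is closed, convex and contained in the Euclidean ball $\ball$ of radius $M$ about the origin. Each loss $\ell(\cdot,z):\re^d\to[0,\infty)$ is convex and $L$-Lipschitz. (A loss defined only on $\W$ can be replaced by its Lipschitz extension.) We write $\hL(w;S)$ for the empirical loss on $S=(z_1,\dots,z_n)$, and $\hL_B,\cL_B$ for the empirical and population averages of $\min\{\ell,B\}$. We use real arithmetic, with oracles for loss values and for projection onto $\W$.

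The symbol $\norm\cdot$ denotes the Euclidean or operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\xi,\xi'$ are independent standard Gaussian vectors. The letters $C,c$ denote absolute constants. For $\Sigma\succ0$, working \emph{in $\Sigma$-coordinates} means applying the change of variables $w\mapsto\Sigma^{-1/2}w$. We use the distance
\[
\dist(\Sigma,\Sigma')=\norm{\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})}_F .
\]
It is invariant under changes of coordinates. It is the Riemannian distance in which a curve $Y_sY_s^\top$ has speed $\norm{Y_s^{-1}\dot Y_s+(Y_s^{-1}\dot Y_s)^\top}_F$ \cite[Chapter 6]{Bha07}.

We write $U\cx U'$ if $\E\Phi(U)\le\E\Phi(U')$ for every convex $\Phi$. If a matrix $Z$ satisfies $\norm Z\le s$, then $Z\xi\cx s\xi$, because $s\xi$ has the law of $Z\xi$ plus an independent centered Gaussian.

\begin{lem}[Maurey--Pisier inequality \cite{Pis86}]\label{lem:mp}
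If $G$ is a Lipschitz map from $\re^d$ to a finite-dimensional space, with derivative $DG$, then $G(\xi)-\E G(\xi)\cx\frac\pi2\,DG(\xi)\,\xi'$.
\end{lem}

\begin{lem}[\cite{BL76,CFM04}]\label{lem:var}
Let $v$ have density proportional to $\exp(-U(v)-\norm v^2/2)$, where $U:\re^d\to\re\cup\{\infty\}$ is convex. Then $\Var f(v)\le\E\norm{\nabla f(v)}^2$ for locally Lipschitz $f$. If also $\E\nabla f(v)=0$, then $\Var f(v)\le\frac12\E\norm{\nabla f(v)}^2$.
\end{lem}

The factor $\frac12$ is essential below, and it requires no symmetry of $U$. To recall the argument of \cite{CFM04}, take $U$ smooth and write $f-\E f=-\mathsf L\psi$, where $\mathsf L$ is the Langevin generator. Put $b=\E\nabla\psi$. Bochner's formula and the first inequality give $\Var f\ge\E\norm{\nabla^2\psi}_F^2+\E\norm{\nabla\psi}^2\ge2\,\E\norm{\nabla\psi-b}^2$. Also $\Var f=\E\ip{\nabla f}{\nabla\psi-b}$, and Cauchy--Schwarz finishes the proof.

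In particular, let $v$ have mean $\mu$ and covariance $\Gamma$, and set $q_A=(v-\mu)^\top A(v-\mu)$ for symmetric $A$. Then
\begin{equation}\label{eq:quad}
\Gamma\preceq I,\qquad \Var q_A\le2\tr(A^2\Gamma)\le2\norm A_F^2 .
\end{equation}

\paragraph{Differential privacy \cite{DMNS06}:}
Two distributions are $(\eps,\delta)$-indistinguishable if each gives every event at most $e^\eps$ times its probability under the other, plus $\delta$. An algorithm is $(\eps,\delta)$-differentially private if its output distributions are $(\eps,\delta)$-indistinguishable on any two datasets that differ in one record. We assume $\eps\le1$ and $\delta\le1/2$.

\begin{lem}[Gaussian releases]\label{lem:comp}
Consider two adaptively generated sequences of vectors. Suppose that, after any common prefix, either both stop or their $i$-th vectors have laws $\cN(\mu,\Sigma)$ and $\cN(\mu',\Sigma')$ with $\dist(\Sigma,\Sigma')\le\eps_i$ and $\norm{\Sigma^{-1/2}(\mu-\mu')}\le\eps_i$. If $\sum_i\eps_i^2\le c\,\eps^2/\log^2(1/\delta)$, then the sequences are $(\eps,\delta)$-indistinguishable.
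\end{lem}
\begin{proof}
Let $\alpha=1+2\log(1/\delta)/\eps$, so that every $\alpha\eps_i$ is below a small constant. By the closed form for Gaussians, the $i$-th R\'enyi divergence of order $\alpha$ is at most $C\alpha\eps_i^2$ in both directions. These sum to at most $\eps/2$. Now apply composition and the conversion to $(\eps,\delta)$-privacy \cite{Mir17}.
\end{proof}

\paragraph{Parameters:}
Let $\tau=\lceil C_0\log(n(2+ML/B)/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The other constants in the proofs do not depend on $C_0$. By scaling the loss we take $B=1$ in all algorithms and proofs. We assume $n\ge d\tau^{14}/\eps$, since otherwise any fixed output meets our bounds. Set
\begin{equation}\label{eq:par}
\rho=\tau^{-2},\quad\theta=\tau^{-3},\quad T=\tau^4,\quad\nu=\tau^{-5},\quad K=20\tau,\quad s_k=(5/4)^k .
\end{equation}

\section{Objective Perturbation in a Hidden Norm}\label{sec:step}

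This section describes one round of the algorithm. Its input is a convex function $F$ that is Lipschitz on $\ball$ and infinite outside $\ball$, and a covariance $\Sigma\succeq e^{-4\tau}M^2I$. Both depend on the data. We work in $\Sigma$-coordinates, where all points of $\ball$ have norm at most $e^{2\tau}$.

For $y\in\re^d$, let $m(y)$ and $\Gamma(y)$ be the mean and covariance of the density proportional to $\exp(-F(w)-\norm{w-y}^2/2)$. The function $V(y)=-\log\E e^{-F(y+\xi)}$ has gradient $g(y)=y-m(y)$ and Hessian $I-\Gamma(y)$. By \eqref{eq:quad}, $V$ is convex and both $g$ and $m$ are $1$-Lipschitz. Define
\begin{equation}\label{eq:V}
V_0(y)=\E V(y+\rho\xi),\qquad
V_k(y)=\min_z\Big\{\E V_{k-1}(z+\nu s_{k-1}\xi)+\frac{2}{s_{k-1}}\norm{z-y}^2\Big\}.
\end{equation}
Let $z_k(y)$ be the minimizer and let $g_k=\nabla V_k$. Each $V_k$ is a Moreau envelope with parameter $s_{k-1}/4=s_k-s_{k-1}$. Hence $V_k$ is convex, $g_k$ is $(1/s_k)$-Lipschitz, $z_k$ is $1$-Lipschitz, and
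\begin{equation}\label{eq:mart}
z_k(y)=y-\tfrac14s_{k-1}\,g_k(y),\qquad g_k(y)=\E\,g_{k-1}\big(z_k(y)+\nu s_{k-1}\xi\big).
\end{equation}

\begin{algorithm}[ht]
\caption{$\Astep$: one round of perturbation and rescaling}
\begin{algorithmic}[1]
\REQUIRE Convex function $F$ and covariance $\Sigma$. Lines 1--5 use $\Sigma$-coordinates.
\STATE Set $y_K:=0$.
\FOR{$k=K$ down to $1$}
\STATE Compute $\hat z_k$ with $\norm{\hat z_k-z_k(y_k)}\le s_{k-1}/n^2$.
\STATE Release $y_{k-1}:=\hat z_k+\nu s_{k-1}\xi_k$, where $\xi_k\sim\cN(0,I)$ is fresh.
\ENDFOR
\STATE Compute a symmetric $\widehat Q$ with $0\preceq\widehat Q\preceq I$ and $\norm{\widehat Q-\nabla^2V_0(y_0)}_F\le1/n^2$.
\STATE Set $E:=(1+3/T)I-\theta\widehat Q$ and, in the original coordinates, $\Sigma_+:=\Sigma^{1/2}E^2\Sigma^{1/2}$.
\RETURN the public point $y_0$ and the hidden covariance $\Sigma_+$.
\end{algorithmic}
\end{algorithm}

All points are released in the original coordinates. Appendix~\ref{app:time} carries out lines 3 and 5 in polynomial time, each with fresh coins and failure probability at most $e^{-\tau}$. The condition $0\preceq\widehat Q\preceq I$ holds even on failure.

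The next theorem compares two inputs at the same public point. Primes refer to the second input, and everything is expressed in the coordinates of the first.

\begin{thm}[Stability of $\Astep$]\label{thm:stab}
Let $(F,I)$ and $(F',e^\Delta)$ be two inputs. Suppose that $\chi:=\norm\Delta_F\le\rho$ and that $F'-F$ is $\eta$-Lipschitz on $\ball$.
\begin{enumerate}
\item For all $y$ and $1\le k\le K$,\ \ $\norm{z_k'(y)-z_k(y)}\le CKs_{k-1}\big(\eta+\chi+\norm{\Delta g_k(y)}\big)$.
\item Suppose that both executions end at $y_0=y$, that line 5 succeeds in both, and that $\norm{\Delta g_0(y)}\le\rho\chi$. Then
\[
\dist(\Sigma_+,\Sigma_+')\le(1+C\theta\rho)\,\chi+C\theta(\eta+n^{-2}).
\]
\end{enumerate}
\end{thm}

Both parts are useful only if $\Delta g_k$ is small. The norm of $g_k(y_k)$ can grow like $\sqrt d$, so we first show that it is small in every fixed direction.

Since $y-g_0(y)=\E\,m(y+\rho\xi)\in\ball$, induction with \eqref{eq:mart} gives $y-s_kg_k(y)\in\ball$ for all $k$. By Brouwer's theorem there is a point $y^\circ\in\ball$ with $g_K(y^\circ)=0$. The \emph{exact version} of $\Astep$ starts from $y_K=y^\circ$, uses $\hat z_k=z_k(y_k)$, and replaces $\widehat Q$ by $\nabla^2V_0(y_0)$ whenever line 5 fails. It is used only in the analysis.

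\begin{lem}\label{lem:grad}
We have $g_k(y_k)=\zeta_k+e_k$, where $\zeta_k\cx2\nu\sqrt K\,\xi$, and where $\norm{e_k}\le(K+1)/n^2$ unless line 3 fails. In the exact version $e_k=0$. The outputs of the two versions are within total variation distance $C\tau^6/n^2$.
\end{lem}
\begin{proof}
Let $\zeta_k$ be the sum, over $l>k$, of the increments $g_{l-1}(z_l(y_l)+\nu s_{l-1}\xi_l)-g_l(y_l)$. Given the past, each increment is a $\nu$-Lipschitz function of $\xi_l$, and it is centered by \eqref{eq:mart}. By Lemma~\ref{lem:mp} it is dominated in the convex order by $\frac\pi2\nu\xi$. Replacing the increments by independent Gaussians, starting with the last one in time, proves the claim about $\zeta_k$.

The remainder $e_k$ consists of $g_K(y_K)$ and one error of norm at most $n^{-2}$ per step. Since $s_{K-1}\ge e^{4\tau}$, we have $\norm{g_K(0)}\le n^{-2}$ and $\norm{z_K(0)-z_K(y^\circ)}\le s_{K-1}/n^2$. So the two versions can be coupled step by step, with Gaussian means differing by at most $2/(\nu n^2)$ standard deviations.
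\end{proof}The following two lemmas will be used for accuracy. For a point $y$, write
\begin{equation}\label{eq:lin}
u=g_0(y),\quad Q=\nabla^2V_0(y),\quad g(y+\rho\xi)=u+\rho Q\xi+R(\xi).
\end{equation}
The last identity defines $R$, and $\E R(\xi)=0$.

\begin{lem}\label{lem:sub}
For all $y$ and $w$, we have $F(w)\ge F(m(y))+\ip{g(y)}{w-m(y)}-d$. Moreover, $\E\,m(y+\rho\xi)=y-u$ and $\E\ip{g(y+\rho\xi)}{m(y+\rho\xi)}\le\ip u{y-u}+d$.
\end{lem}
\begin{proof}
By approximating $F$ from below we may assume that it is finite and smooth. Let $v$ have the density that defines $m(y)$. Integration by parts gives $\E\nabla F(v)=g(y)$ and $\E\ip{\nabla F(v)}{v-m(y)}=d-\tr\Gamma(y)\le d$. Take expectations in $F(w)\ge F(v)+\ip{\nabla F(v)}{w-v}$ and use Jensen's inequality. For the last claim, both maps are $\rho$-Lipschitz in $\xi$, so each has total variance at most $\rho^2d$.
\end{proof}

\begin{lem}\label{lem:lin}
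Let $\Phi$ be convex and $2e^{2\tau}$-Lipschitz, and let $Z$ be a matrix with $\norm Z\le\rho^2$. For either sign,
\[
\E\,\Phi\big(\pm R(\xi)+Z\xi\big)\le\E\,\Phi(\tau^{-3}\xi)+e^{-\tau}.
\]
\end{lem}
\begin{proof}
At any point, the partial derivatives of $\Gamma$ are the third moments $G_i=\E\,(v-\mu)_i(v-\mu)(v-\mu)^\top$ of the corresponding density. For a unit vector $e$, \eqref{eq:quad} gives
\[
\sum_i\norm{G_ie}^2=\sup_{\norm A_F=1}\Cov\big(\ip ev,q_A\big)^2\le2 .
\]
The bound for Gaussian matrix series \cite{Tro12} then gives $\E\tr\exp(t\sum_i\xi'_iG_i)\le d\,e^{t^2}$ for real $t$. Put $J(\xi)=\Gamma(y+\rho\xi)-\E\,\Gamma(y+\rho\xi)$. By Lemma~\ref{lem:mp}, $\E\tr\exp(tJ(\xi))\le d\,e^{C\rho^2t^2}$. As $d\le e^\tau$, it follows that $\norm{J(\xi)}\le C\rho\sqrt\tau$ except with probability $e^{-5\tau}$.

The map $\xi\mapsto\pm R(\xi)+Z\xi$ is centered and has derivative $\mp\rho J(\xi)+Z$. Apply Lemma~\ref{lem:mp} to it and condition on $\xi$. Outside the exceptional event, $\frac\pi2$ times the derivative has norm at most $C\rho^2\sqrt\tau\le\tau^{-3}$, so the conditional expectation is at most $\E\Phi(\tau^{-3}\xi)$. On the exceptional event the derivative has norm at most $1$, so the conditional expectation is at most $\Phi(0)+4e^{2\tau}\sqrt d$. Finally, $\Phi(0)\le\E\Phi(\tau^{-3}\xi)$.
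\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:stab}}

\paragraph{Interpolation:}
For $s\in[0,1]$, put $X_s=e^{s\Delta/2}$ and $F_s=(1-s)F+sF'$. Fix $y$ and a value of $\xi$. Let $v=X_s^{-1}(w-y)-\rho\xi$, and give $w$ the density proportional to $\exp(-F_s(w)-\norm v^2/2)$. This is the density associated with the input $(F_s,X_s^2)$ at the point $y+\rho X_s\xi$. Let $\mu_s$ and $\Gamma_s$ be the mean and covariance of $v$. Dots denote derivatives in $s$.

For fixed $w$ we have $\dot v=-\frac12\Delta(v+\rho\xi)$. So the derivative of the log-density is, up to an additive constant,
\[
\tfrac12q_\Delta+\psi,\qquad\text{where}\quad\psi=\ip{\Delta\mu_s+\tfrac\rho2\Delta\xi}{v}-(F'-F)(w).
\]
As a function of $v$, $\psi$ has Lipschitz constant at most $b_s:=\norm{\Delta\mu_s}+\rho\norm{\Delta\xi}+2\eta$. Hence $\Var\psi\le b_s^2$. Differentiating the moments gives, for symmetric $A$,
\begin{align*}
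\dot\mu_s&=-\tfrac12\Delta(\mu_s+\rho\xi)+\Cov\big(v,\tfrac12q_\Delta+\psi\big),\\
\tr(A\dot\Gamma_s)&=-\tr(A\Delta\Gamma_s)+\Cov\big(q_A,\tfrac12q_\Delta+\psi\big).
\end{align*}
By \eqref{eq:quad} and Cauchy--Schwarz, $\norm{\dot\mu_s}$ and $\norm{\dot\Gamma_s}_F$ are at most $C(\chi+b_s)$. For $A=\Delta$, the sharp constant in \eqref{eq:quad} gives a cancellation:
\begin{equation}\label{eq:cancel}
\tr(\Delta\dot\Gamma_s)=\big[\tfrac12\Var q_\Delta-\tr(\Delta^2\Gamma_s)\big]+\Cov(q_\Delta,\psi)\le\sqrt2\,\chi\,b_s .
\end{equation}
Since $b_s\le b_0+\chi\norm{\mu_s-\mu_0}$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:gron}
\norm{\mu_s-\mu_0}\le C(\chi+b_0),\qquad b_s\le C(b_0+\chi^2).
\end{equation}
The vector $\mu_0=-g(y+\rho\xi)$ is $\rho$-Lipschitz in $\xi$ and has mean $-g_0(y)$. The Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{eq:b0}
\E_\xi\,b_0\le\norm{\Delta g_0(y)}+2\rho\chi+2\eta .
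\end{equation}

\paragraph{The covariance update:}
In the coordinates given by $X_s$, the Hessian in line 5 is $Q_s=I-\E_\xi\Gamma_s$. Under the hypothesis of part 2, \eqref{eq:gron} and \eqref{eq:b0} give $\E_\xi b_s\le C(\rho\chi+\eta)$. With \eqref{eq:cancel}, this implies
\[
\norm{\dot Q_s}_F\le C(\chi+\eta),\qquad-\tr(\Delta\dot Q_s)\le C\chi(\rho\chi+\eta).
\]
Expanding the square and using $\theta\le\rho$, we obtain $\norm{\Delta-2\theta\dot Q_s}_F\le\chi+C\theta(\rho\chi+\eta)$.

Let $E_s=(1+3/T)I-\theta Q_s$. The curve $X_sE_s^2X_s$ joins the two updates made with exact Hessians. Its speed is the Frobenius norm of
\[
\tfrac12\big(E_s^{-1}\Delta E_s+E_s\Delta E_s^{-1}\big)-\theta\big(E_s^{-1}\dot Q_s+\dot Q_sE_s^{-1}\big).
\]
In an eigenbasis of $E_s$, with eigenvalues $\omega_i=1+O(\theta)$, the first term multiplies $\Delta_{ij}$ by $\frac12(\omega_i/\omega_j+\omega_j/\omega_i)=1+O(\theta^2)$. Thus the speed is at most $\norm{\Delta-2\theta\dot Q_s}_F+C\theta^2(\chi+\eta)$. The errors in line 5 move each endpoint by at most $C\theta/n^2$. This proves part 2.

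\paragraph{The proximal points:}
Write $|p|=\norm{X_1p}$, which is within a factor $2$ of $\norm p$, and let $D_k=g_k'-g_k$. Since $g_0'(y)=-X_1^{-1}\E_\xi\mu_1$, equations \eqref{eq:gron} and \eqref{eq:b0} give
\[
|D_0(y)|\le C\big(\eta+\chi+\norm{\Delta g_0(y)}\big).
\]
For $k\ge1$, let $U$ and $U'$ be the expectation terms in \eqref{eq:V} for the two inputs. Put
\[
z=z_k(y),\qquad e=\nabla U'(z)-\nabla U(z),\qquad p=(X_1^{-2}-I)g_k(y).
\]
Then $z_k'(y)-z=-\frac14s_{k-1}X_1^2(D_k(y)-p)$. Monotonicity of $\nabla U'$ gives $\ip{D_k(y)-e}{X_1^2(D_k(y)-p)}\le0$. So $D_k(y)$ lies in the $|\cdot|$-ball with diameter $[e,p]$, and
\begin{equation}\label{eq:res}
|D_k(y)|\le|e|+|p| .
\end{equation}
Here $|p|\le2\norm{\Delta g_k(y)}$. Coupling the two noises as $\xi$ and $X_1\xi$ gives $|e|\le\E|D_{k-1}(z+\nu s_{k-1}\xi)|+\nu\chi$.

Unroll this recursion along exact steps of the first input, started at $y_k=y$. By the proof of Lemma~\ref{lem:grad}, $\E\norm{\Delta g_l(y_l)}\le\norm{\Delta g_k(y)}+\chi$ for $l\le k$. Hence $|D_k(y)|\le CK(\eta+\chi+\norm{\Delta g_k(y)})$, and part 1 follows.\qed

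\section{Private SCO via Hidden Rescaling}\label{sec:main}

To use Theorem~\ref{thm:stab}, each record must supply a function that is Lipschitz in a norm it cannot see. It does so by discarding the tangents of its loss that are very negative at the current public point. It then tests the remaining slopes on a few public Gaussian samples.

\begin{defn}[Truncation]
Let $\phi\ge0$ be convex and Lipschitz, let $x\in\re^d$, and let $A>0$. An affine function $l\le\phi$ is \emph{admissible} if $l(x)\ge-A$. The \emph{truncation of $\phi$ at $x$ with depth $A$} and its \emph{slope function} are
\[
f(w)=\sup_{l\text{ admissible}}l(w),\qquad h(v)=\sup_{l\text{ admissible}}\ip{\nabla l}v .
\]
\end{defn}

By Lagrange duality, both are computed by one-dimensional minimization:
\[
f(w)=\inf_{0<s\le1}\frac{\phi(x+s(w-x))+A}s-A,\qquad h(v)=\inf_{s>0}\frac{\phi(x+sv)+A}s .
\]
The zero function and the tangents at $x$ are admissible. Thus $f$ and $h$ are convex and nonnegative, and
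\begin{equation}\label{eq:trunc}
f\le\phi,\qquad f(x)=\phi(x),\qquad f(w+v)\le f(w)+h(v),\qquad h(v)\le f(x+v)+A .
\end{equation}
In any coordinates, $h(\xi)\ge\max\{\ip{\nabla l}\xi,0\}$ for admissible $l$. Consequently
\begin{equation}\label{eq:lip}
f\text{ and }h\text{ are Lipschitz with constant }\sqrt{2\pi}\,\E h(\xi).
\end{equation}
By Gaussian concentration, the average of $h$ over $\tau^2$ samples is within a factor $2$ of $\E h(\xi)$, except with probability $e^{-\tau}$. In that case we call the average \emph{accurate}.

Let $\phi_j(w)=\ell(w,z_j)+L\norm{w-\mathsf{Proj}_\W(w)}$. This function is convex and $2L$-Lipschitz, equals $\ell(\cdot,z_j)$ on $\W$, and satisfies $\ell(\mathsf{Proj}_\W(w),z_j)\le\phi_j(w)$.

\begin{algorithm}[ht]
\caption{$\Ares$: private SCO for steep convex losses}
\begin{algorithmic}[1]
\REQUIRE Dataset $S=(z_1,\dots,z_n)$, set $\W$, bounds $M,L$, privacy parameters $\eps,\delta$.
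\STATE Set $a:=\theta/4$,\ \ $r:=\rho/4$,\ \ $\lambda:=\eps\tau^{-13}$,\ \ and $\beta_t:=(1-a)^{T-t}$.
\STATE Set $\bar w_0:=0$ and $\Sigma_0:=M^2I$. Make every record $j$ active, with budget $b_{j,0}:=4$.
\FOR{$t=0$ to $T-1$}
\STATE Release $\tau^2$ independent samples from $\cN(0,\Sigma_t)$.
\STATE For active $j$, let $f_{j,t}$ be the truncation of $\phi_j$ at $\bar w_t$ with depth $b_{j,t}/\beta_t$, with slope function $h_{j,t}$.
\STATE Deactivate $j$ if the average of $\beta_th_{j,t}$ over the samples exceeds $20/r$.
\STATE Set $N_t:=\lambda\beta_{t+1}\sum_{j\text{ active}}f_{j,t}$. Set $F_t:=N_t+\frac1T\sum_{s<t}N_s$ on $\ball$, and $F_t:=\infty$ elsewhere.
\STATE $(w_t,\Sigma_{t+1}):=\Astep(F_t,\Sigma_t)$,\ \ and $\bar w_{t+1}:=(1-a)\bar w_t+aw_t$.
\STATE For active $j$, set $b_{j,t+1}:=b_{j,t}-a\beta_{t+1}f_{j,t}(w_t)$. Deactivate $j$ if $b_{j,t+1}<1$.
\ENDFOR
\RETURN $\widehat w:=\mathsf{Proj}_\W(\bar w_T)$.
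\end{algorithmic}
\end{algorithm}

Each update matrix $E$ lies between $(1-\theta)I$ and $(1+3/T)I$, and $\theta T=\tau$. Therefore
\begin{equation}\label{eq:range}
e^{-4\tau}M^2I\preceq\Sigma_t\preceq e^6\,\Sigma_s\qquad\text{for all }s\le t\le T .
\end{equation}

\begin{thm}[Privacy guarantee of $\Ares$]\label{thm:priv}
$\Ares$ is $(\eps,\delta)$-differentially private.
\end{thm}
\begin{proof}
Let $S$ and $S'$ differ in record $i$. The output is a function of the transcript of released vectors. Use the same coins for the numerical subroutines on both datasets. These coins and a prefix of the transcript determine both executions. The state of record $j$ depends only on $z_j$ and the transcript, so $F_t'-F_t$ involves only the two versions of record $i$.

Generate the transcript from $S$. In $\Sigma_t$-coordinates write $\Sigma_t'=e^{\Delta_t}$, and let $\chi_t=\norm{\Delta_t}_F$. Except with probability $CTKe^{-\tau}\le\delta/2$, the following hold in every round.
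\begin{itemize}
\item The numerical subroutines succeed in both executions.
\item The averages in line 6 are accurate, with respect to $\Sigma_t$, for both versions of record $i$.
\item In the execution on $S$, $\norm{\Delta_tg_k(y_k)}\le\rho\chi_t$ for all $k$.
\end{itemize}
For the third item, note that $\Delta_t$ is fixed before $\Astep$ is called. If $\chi_t>0$, apply Lemma~\ref{lem:grad} with the convex function $\exp(\norm{\Delta_tv}/(\nu\sqrt K\chi_t))$. This gives $\norm{\Delta_t\zeta_k}\le C\tau\nu\sqrt K\chi_t\le\rho\chi_t/2$ except with probability $e^{-\tau}$.

Assume that the three items hold. By line 6, \eqref{eq:lip} and \eqref{eq:range}, the function $F_t'-F_t$ is $\eta$-Lipschitz in $\Sigma_t$-coordinates, where $\eta=C\lambda\tau^2\ge n^{-2}$. Part 2 of Theorem~\ref{thm:stab} gives
\[
\chi_{t+1}\le(1+C\theta\rho)\chi_t+C\theta\eta
\]
as long as $\chi_t\le\rho$. Since $\chi_0=0$ and $T\theta\rho\le1$, induction shows that $\chi_t\le C\lambda\tau^3\le\rho$ throughout. So the releases in line 4 satisfy the hypothesis of Lemma~\ref{lem:comp} with $\eps_i=C\lambda\tau^3$. By part 1 of Theorem~\ref{thm:stab}, the releases inside $\Astep$ satisfy it with $\eps_i=CK\lambda\tau^3/\nu=O(\lambda\tau^9)$.

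Modify both executions to stop just before the first release that would violate these two bounds. There are $T\tau^2$ releases of the first kind and $TK$ of the second, so
\[
\sum_i\eps_i^2\le C\lambda^2\tau^{23}=C\eps^2/\tau^3 .
\]
By Lemma~\ref{lem:comp}, the modified transcripts are $(\eps,\delta/2)$-indistinguishable for every choice of the coins. On $S$, the modification takes effect with probability at most $\delta/2$. Hence $\Pr_S[\mathcal O]\le e^\eps\Pr_{S'}[\mathcal O]+\delta$ for every set $\mathcal O$ of complete transcripts.
\end{proof}

\begin{thm}[Excess empirical and population loss of $\Ares$]\label{thm:main}
$\Ares$ runs in expected time polynomial in $n$, $d$ and $\tau=\Theta(\log(n(2+ML/B)/\delta))$. For every dataset $S$,
\[
\E\,\hL_B(\widehat w;S)\le\min_{w\in\W}\hL(w;S)+\frac{2Bd\,\tau^{14}}{\eps n}.
\]
For every distribution $\D$, with $S\sim\D^n$ and $\cL^*=\min_{w\in\W}\cL(w)$,
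\[
\E\,\cL_B(\widehat w)\le\cL^*+C\sqrt{\frac{B\min\{\cL^*,B\}\,d\tau}{n}}+C\,\frac{Bd\,\tau^{14}}{\eps n}.
\]
\end{thm}

For the rest of this section we run $\Ares$ with the exact version of $\Astep$. By Lemma~\ref{lem:grad}, this changes the output law by at most $CT\tau^6/n^2\le1/n$ in total variation. In round $t$ we use $\Sigma_t$-coordinates and the notation \eqref{eq:lin} with $y=w_t$. We abbreviate
\[
g_\xi=g(w_t+\rho\xi)=u+\rho Q\xi+R(\xi),\qquad m_\xi=m(w_t+\rho\xi)=w_t+\rho\xi-g_\xi .
\]
Let $\E_t$ denote expectation conditional on everything before line 8 of round $t$. Under this conditioning, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:u}
\pm u\cx2\nu\sqrt K\,\xi\cx\tau^{-3}\xi .
\end{equation}

We charge record $j$ the amount $c_{j,t}=a\beta_{t+1}\E_\xi f_{j,t}(m_\xi)\ge0$ if it contributes to $N_t$, and set $c_{j,t}=0$ otherwise. Lemma~\ref{lem:primal} shows that these charges cover the final clipped loss. Lemma~\ref{lem:dual} bounds their total. We begin with the reason for the budget rule.

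\begin{lem}\label{lem:mono}
If record $j$ is active at the end of round $t$, then $f_{j,t+1}\le f_{j,t}$. Here $f_{j,T}$ is also defined by line 5.
\end{lem}
\begin{proof}
The depths $A_t=b_{j,t}/\beta_t$ satisfy $A_{t+1}=(1-a)A_t-af_{j,t}(w_t)>0$. Let $l\le\phi_j$ be inadmissible in round $t$, so that $l(\bar w_t)=-\kappa A_t$ for some $\kappa>1$. Since $\phi_j\ge0$, the function $l/\kappa$ is admissible, and so $l(w_t)\le\kappa f_{j,t}(w_t)$. Hence $l(\bar w_{t+1})\le-\kappa A_{t+1}<-A_{t+1}$, and $l$ remains inadmissible.
\end{proof}

\begin{lem}\label{lem:primal}
Let $P_{j,0}=\beta_0\,\E f_{j,0}(rM\xi)$, in the original coordinates. For every $j$,
\[
\E\min\{\phi_j(\bar w_T),1\}\le P_{j,0}+\E\sum_tc_{j,t}+\frac1n .
\]
\end{lem}
\begin{proof}
We drop the index $j$. Whenever $f_t$ is defined, let $P_t$ be the mean of $\beta_tf_t$ under $\cN(\bar w_t,r^2\Sigma_t)$.

Consider a round in which the record contributes to $N_t$. The vector $\bar w_{t+1}+rE\xi$ has law $\cN(\bar w_{t+1},r^2\Sigma_{t+1})$. Using $r\theta=a\rho=4ar$, we can write it as a convex combination:
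\begin{align*}
\bar w_{t+1}+rE\xi={}&(1-4a)(\bar w_t+r\xi)+a\,m_\xi+a(\bar w_t+u)\\
&+a\Big(\bar w_t+\frac{3r}{aT}\xi\Big)+a\big(\bar w_t+R(\xi)+\rho(Q-\widehat Q)\xi\big).
\end{align*}
Apply $f_t$ and average over $\xi$. We have $aT=\tau/4\ge3$, and $f_t$ is $2e^3ML$-Lipschitz by \eqref{eq:range}. With Lemma~\ref{lem:lin}, it follows that each of the last two points has mean value at most $\E_\xi f_t(\bar w_t+r\xi)+e^{-\tau}$. By \eqref{eq:u}, $\E_tf_t(\bar w_t+u)\le\E_\xi f_t(\bar w_t+r\xi)$. Define the martingale difference
\[
Y_t=a\beta_{t+1}\big(f_t(\bar w_t+u)-\E_tf_t(\bar w_t+u)\big),
\]
with $Y_t=0$ in rounds where the record does not contribute. Recall that $\beta_t=(1-a)\beta_{t+1}$. If the record survives the round, Lemma~\ref{lem:mono} now gives
\begin{equation}\label{eq:P}
P_{t+1}\le P_t+c_t+Y_t+e^{-\tau}.
\end{equation}

Suppose that the average in line 6 is accurate and that the record passes the test. By \eqref{eq:lip}, $\beta_{t+1}h_t$ has Gaussian mean and Lipschitz constant at most $C\tau^2$. Put $\sigma=\tau^2\nu\sqrt K=O(\tau^{-5/2})$. Then \eqref{eq:u} and Gaussian concentration give $\E_t\exp(\beta_{t+1}h_t(\pm u)/\sigma)\le C$. Hence $\beta_{t+1}(h_t(u)+h_t(-u))$ has conditional mean at most $1/\tau$, and it is at most $1/\tau$ except with probability $e^{-\tau}$.

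Let $\mathcal G$ be the event that all of the record's averages are accurate and that the last bound holds in every round where it contributes. Then $\Pr[\mathcal G]\ge1-2Te^{-\tau}$. On $\mathcal G$, equation \eqref{eq:trunc}, the identity $w_t=\E_\xi m_\xi+u$ and Jensen's inequality give
\begin{equation}\label{eq:good}
\sum_t|Y_t|\le\frac{2aT}\tau=\frac12,\qquad a\beta_{t+1}f_t(w_t)\le c_t+\frac a\tau .
\end{equation}

Let $\Pi=P_0+\sum_tc_t$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:claim}
\min\{\phi(\bar w_T),1\}\le\Pi+\sum_tY_t+Te^{-\tau}.
\end{equation}
If $\Pi\ge2$, this follows from \eqref{eq:good}. Suppose that $\Pi<2$. By \eqref{eq:good} the budget never falls below $4-2-\frac14>1$. While the record is active, \eqref{eq:P} gives $P_t\le3$. Then \eqref{eq:trunc} gives $\beta_t\E h_t(\xi)\le(P_t+b_t)/r\le7/r$, so the record passes the test in line 6. It is therefore never deactivated. Since $\beta_T=1$, Jensen's inequality gives $\phi(\bar w_T)=f_T(\bar w_T)\le P_T$, and \eqref{eq:claim} follows from \eqref{eq:P}.

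Finally, take expectations. The sum $\sum_tY_t$ has mean zero and, by \eqref{eq:u}, second moment at most $CTd(ML)^2$. By Cauchy--Schwarz and the choice of $\tau$, the complement of $\mathcal G$ and the term $Te^{-\tau}$ together contribute at most $1/n$.
\end{proof}

\begin{lem}\label{lem:dual}
For every $w^*\in\ball$,\ \ $\E\sum_{t<T}\big[\E_\xi N_t(m_\xi)-N_t(w^*)\big]\le4dT$.
\end{lem}
\begin{proof}
Write $\mathrm{ex}_t$ for the $t$-th summand, and put $\kappa=1/T$ and $G_t=\kappa\sum_{s<t}N_s$. On $\ball$ we have $F_t=G_t+N_t$ and $G_{t+1}=(1-\kappa)G_t+\kappa F_t$. For a function $G$ on $\ball$, define
\[
G^\sharp(p)=\sup_{w\in\ball}\big\{\ip p{w-w^*}-G(w)+G(w^*)\big\}.
\]
This function is convex and nonnegative, and it is $2e^{2\tau}$-Lipschitz in $\Sigma_t$-coordinates. It also satisfies
\begin{equation}\label{eq:split}
G_{t+1}^\sharp\big((1-\kappa)p+\kappa p'\big)\le(1-\kappa)\,G_t^\sharp(p)+\kappa\,F_t^\sharp(p').
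\end{equation}
Our potential $\Psi_t\ge0$ is the mean of $G_t^\sharp$ under $\cN(0,\tau^{-6}\Sigma_t^{-1})$. Initially $\Psi_0\le2\tau^{-3}\sqrt d\le d$.

In $\Sigma_t$-coordinates, $\Psi_{t+1}=\E_\xi G_{t+1}^\sharp(\tau^{-3}E^{-1}\xi)$, and $E^{-1}=(1-3\kappa)I+\theta Q+O(\theta^2)$ in operator norm. Since $\tau^{-3}\theta=\kappa\rho$, there is a matrix $Z$ with $\norm Z\le C\rho\theta\le\rho^2$ such that
\[
\tau^{-3}E^{-1}\xi=(1-3\kappa)\,\tau^{-3}\xi+\kappa(-u)+\kappa\big(-R(\xi)+Z\xi\big)+\kappa\,g_\xi .
\]
By \eqref{eq:split}, convexity and Lemma~\ref{lem:lin},
\[
\Psi_{t+1}\le(1-2\kappa)\Psi_t+\kappa\,G_t^\sharp(-u)+\kappa\,\E_\xi F_t^\sharp(g_\xi)+\kappa e^{-\tau}.
\]
Lemma~\ref{lem:sub} gives $F_t^\sharp(g_\xi)\le\ip{g_\xi}{m_\xi-w^*}-F_t(m_\xi)+F_t(w^*)+d$. Average this over $\xi$, and let $\bar m=\E_\xi m_\xi\in\ball$. The second part of Lemma~\ref{lem:sub} and Jensen's inequality for $G_t$ give
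\[
\E_\xi F_t^\sharp(g_\xi)\le\ip u{\bar m-w^*}-G_t(\bar m)+G_t(w^*)+2d-\mathrm{ex}_t\le G_t^\sharp(u)+2d-\mathrm{ex}_t .
\]
By \eqref{eq:u}, $\E_tG_t^\sharp(\pm u)\le\Psi_t$. Hence $\E_t\Psi_{t+1}\le\Psi_t+\kappa(3d-\E_t\,\mathrm{ex}_t)$. Summing over $t$ and using $\Psi_T\ge0$ completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
The running time follows from Appendix~\ref{app:time}. Let $w^*$ minimize the empirical loss over $\W$, and put $\mathrm{OPT}=\sum_j\phi_j(w^*)$. We have
\[
\sum_jc_{j,t}=\frac a\lambda\,\E_\xi N_t(m_\xi),\qquad N_t(w^*)\le\lambda\beta_{t+1}\mathrm{OPT},\qquad\sum_ta\beta_{t+1}=1-\beta_0 .
\]
So Lemma~\ref{lem:dual} gives
\[
\E\sum_{j,t}c_{j,t}\le(1-\beta_0)\,\mathrm{OPT}+\frac{4adT}\lambda=(1-\beta_0)\,\mathrm{OPT}+\frac{d\tau^{14}}\eps .
\]
Since $\beta_0\le e^{-\tau/4}$, we also have $\sum_jP_{j,0}\le\beta_0(\mathrm{OPT}+4nML\sqrt d)\le\beta_0\mathrm{OPT}+1$. Sum Lemma~\ref{lem:primal} over $j$, and add $1$ for the use of the exact version. The expected total clipped loss is at most $\mathrm{OPT}+d\tau^{14}/\eps+3$, which proves the empirical bound.

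For the population bound, fix $s\in(0,\frac12]$. For each $w$ and $x>0$, the Chernoff bound gives
\[
\Pr\big[\hL_1(w;S)\le(1-s)\cL_1(w)-x\big]\le e^{-nsx}.
\]
The set $\W$ has a $1/(Ln)$-net of size at most $e^{d\tau}$. A union bound therefore gives $\E\sup_{w\in\W}[(1-s)\cL_1(w)-\hL_1(w;S)]\le Cd\tau/(sn)$. Also $\E\,\mathrm{OPT}\le n\cL^*$. Hence
\[
(1-s)\,\E\,\cL_1(\widehat w)\le\cL^*+\frac{2d\tau^{14}}{\eps n}+\frac{Cd\tau}{sn}.
\]
If $\cL^*\ge1$ there is nothing to prove. Otherwise take $s=\min\{\frac12,\sqrt{d\tau/(n\cL^*)}\}$.\qed

\section{Private Convex Programming and Classification}

We record two settings in which clipping does not appear in the conclusion.

\begin{cor}[Private convex feasibility]\label{cor:feas}
Let each of $n$ individuals hold a convex $1$-Lipschitz function $\psi_j$ on $\re^d$, and let $\gamma>0$. There is an $(\eps,\delta)$-differentially private algorithm, with expected running time polynomial in $n$, $d$ and $\tau=\Theta(\log(n(2+M/\gamma)/\delta))$, that has the following guarantee. If some $w\in\W$ satisfies $\psi_j(w)\le-\gamma$ for all $j$, then the output $\widehat w\in\W$ satisfies
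\[
\E\,\big|\{j:\psi_j(\widehat w)\ge0\}\big|\le2d\tau^{14}/\eps .
\]
\end{cor}
\begin{proof}
Use the losses $\max\{0,1+\psi_j/\gamma\}$ with $B=1$ and $L=1/\gamma$. The empirical minimum is $0$, and every violated constraint has clipped loss $1$.
\end{proof}

Privacy holds whether or not the system is feasible. For a feasible system without a margin, applying the corollary to $\psi_j-\gamma$ gives a point that satisfies all but the same number of constraints to within $\gamma$. A bound on a public convex objective can be included in $\W$.

\begin{cor}[Private learning with a convex surrogate]
Suppose that $\ell(w,z)\ge1$ whenever the predictor with parameter $w$ errs on $z$. Then the predictor returned by $\Ares$ with $B=1$ has expected error probability at most
\[
\cL^*+C\sqrt{\cL^*d\tau/n}+Cd\tau^{14}/(\eps n).
\]
\end{cor}
\begin{proof}
The indicator of an error is at most $\min\{\ell,1\}$.
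\end{proof}

This covers the binary, multiclass and structured hinge losses, and the cross-entropy loss in base $2$. For $d$ parameters and separable data with margin $\gamma$, it gives an efficient proper private learner with expected error $\alpha$ from $(d/(\alpha\eps))\,\mathrm{polylog}(d/(\alpha\eps\gamma\delta))$ samples.

\appendix
\section{Efficient Implementation of $\Astep$}\label{app:time}

We work in $\Sigma$-coordinates and use two standard primitives for a convex function given by a value oracle: minimization \cite{GLS88} and sampling from the associated log-concave density \cite{LV07}. Their running times are polynomial in the dimension and in the logarithms of the radii and Lipschitz constants involved, at the accuracies we need. All of these logarithms are $O(\tau+\log(2+\norm y))$, where $y$ is the query point. The query points below have norm $e^{O(\tau)}$ up to Gaussian tails.

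Sampling and plain averaging estimate $g_0(y)$ and $\nabla^2V_0(y)=I-\E\,\Gamma(y+\rho\xi)$ to inverse polynomial accuracy. Projecting onto $\{0\preceq Q\preceq I\}$ then implements line 5. By \eqref{eq:mart}, line 3 only requires $g_k(y)$ to accuracy $n^{-2}$. It suffices to achieve root mean square error $n^{-2}/10$. Repeating $O(\tau)$ times, and selecting an estimate close to a majority of the others, lowers the failure probability to $e^{-\tau}$.

\paragraph{A coarse estimate:}
Let $p_s(y)$ be the gradient of the Moreau envelope $F^{(s)}(y)=\min_w\{F(w)+\norm{w-y}^2/(2s)\}$. It is computed by convex minimization. Let $\widetilde V_k$ be defined by \eqref{eq:V} with $\nu=0$, so that it is the Moreau envelope of $V_0$ with parameter $s_k-1$.

By Lemma~\ref{lem:sub}, $g_0(z)$ is a subgradient of $F$ at $z-g_0(z)$ up to additive error $2d$. Hence $p=\nabla\widetilde V_k(y)$ is such a subgradient at $y-s_kp$. Adding this inequality to the exact one for $p_{s_k}(y)$ gives
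\begin{equation}\label{eq:coarse}
\norm{\nabla\widetilde V_k(y)-p_{s_k}(y)}\le\sqrt{2d/s_k}.
\end{equation}
The noise at level $l$ raises a $(1/s_l)$-smooth convex function by an amount between $0$ and $\nu^2s_ld/2$. So $0\le V_k-\widetilde V_k\le ds_k$. If two $(1/s)$-smooth convex functions differ by a function with values in $[0,b]$, their gradients differ by at most $\sqrt{2b/s}$. It follows that $\norm{g_k-p_{s_k}}\le3\sqrt d$ everywhere.

\paragraph{Only $O(\log n)$ levels matter:}
Choose $K_0=O(\log n)$ with $s_{K_0}\ge n^8$. If $k>2K_0$, put $k_0=k-K_0$ and restart the recursion \eqref{eq:V} at level $k_0$ from $F^{(s_{k_0})}$. We bound the effect in two stages. Replacing $V_{k_0}$ by $\widetilde V_{k_0}$ lowers $V_k$ by at most $ds_{k_0}$, so it changes $g_k$ by at most $\sqrt{2d/n^8}$. Replacing $\widetilde V_{k_0}$ by $F^{(s_{k_0})}$ changes the gradient at level $k_0$ by at most the same amount, by \eqref{eq:coarse}. By \eqref{eq:res} with $\Delta=0$, higher levels do not amplify this change.

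We may thus assume that there are at most $2K_0$ levels. At the bottom level, root mean square error $e\ge n^{-3}$ costs $\mathrm{poly}(n,\tau)(1+e^{-2})$. The coarse estimate remains valid at every level.

\paragraph{Multilevel estimation:}
We use multilevel Monte Carlo \cite{Gil08} at each level. Let $e_i=4\sqrt d\,2^{-i}$. We construct estimators $\hat g_l^{\,i}(y)$ of $g_l(y)$ with root mean square error at most $e_i$ and cost at most $W_l\,8^i$. At the bottom level, $W_l$ is polynomial. At a higher level, set $\hat g_l^{\,0}=p_{s_l}$.

By \eqref{eq:mart}, $g_l(y)$ is the fixed point of the map
\[
p\mapsto\E\,g_{l-1}\big(y-\tfrac14s_{l-1}p+\nu s_{l-1}\xi\big),
\]
which is a $\frac14$-contraction. Applying this map to $\hat g_l^{\,i-1}(y)$ leaves error at most $e_i/2$. So it suffices to evaluate the map with error $e_i/2$.

Replace $g_{l-1}$ by $\hat g_{l-1}^{\,i+2}$, which has bias at most $e_i/4$. Write this estimator as $\hat g_{l-1}^{\,0}$ plus the differences $\hat g_{l-1}^{\,j}-\hat g_{l-1}^{\,j-1}$ for $1\le j\le i+2$, using the same $\xi$ within each difference. Term $j$ has variance $O(e_j^2)$, including the term $j=0$. Average it over $\lceil C6^{i-j}\rceil$ independent samples. The total variance is $O(e_i^2/C)\sum_j(4/6)^{i-j}\le e_i^2/16$ for a large constant $C$. The cost is $O(W_{l-1})\sum_j6^{i-j}8^j=O(W_{l-1}8^i)$.

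Summing this cost over the successive values of $i$ shows that $W_l=O(W_{l-1})$. There are $O(\log n)$ levels and we need $i=O(\log n)$, so the total cost is polynomial in $n$ and $\tau$.

\section{Optimality of the Rates}\label{app:lower}

We include the standard argument that \eqref{eq:target} cannot be improved. Let $B=1$, $\delta\le\eps/10$ and $\W=[-1,1]^d$. A record is a pair $(i,b)\in[d]\times\{\pm1\}$, with loss $|w_i-b|/2$. Then $ML=\sqrt d/2$. On $\W$ the loss equals $(1-bw_i)/2\le1$, so clipping has no effect.

For $\sigma\in\{\pm1\}^d$ and $\gamma\le\frac12$, let $\D_\sigma$ choose $i$ uniformly and then choose $b$ with mean $\gamma\sigma_i$. The excess loss of $w$ is at least $\frac\gamma{2d}\,|\{i:\sigma_iw_i\le0\}|$. Suppose that, for $\sigma$ and $\sigma'$ differing in one coordinate, every private test between $\D_\sigma^n$ and $\D_{\sigma'}^n$ has total error at least a constant. Averaging over $\sigma$ then gives expected excess loss $\Omega(\gamma)$.

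For $\gamma=c\min\{1,\sqrt{d/n}\}$, the relative entropy between the two samples is $O(n\gamma^2/d)$, and Pinsker's inequality gives the testing bound.

For $\gamma=\frac12\min\{1,d/(\eps n)\}$, the two samples can be coupled to differ in $n\gamma/d\le1/(2\eps)$ records on average. With probability at least $\frac12$ they differ in at most $1/\eps$ records. For such a pair, group privacy makes the two error probabilities sum to at least $1/e-\delta/\eps\ge\frac14$.

Hence every $(\eps,\delta)$-differentially private algorithm, regardless of its running time, has worst-case excess loss
\[
\Omega\Big(\min\Big\{1,\ \sqrt{\frac dn}+\frac d{\eps n}\Big\}\Big).
\]
Theorem~\ref{thm:main} matches this up to polylogarithmic factors whenever $ML\ge B\sqrt d$.

\end{document}
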